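# The Number of Adaptive Step Sizes That a CQ Algorithm Needs to Outperform the LASSO in Low-Noise Gaussian Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent inertial relaxed CQ algorithm makes two adaptive gradient steps before each projection. On noisy data the extra step moves the limit, and we ask whether step sizes can in this way recover a signal of length $N$ more accurately than the LASSO. We assume Gaussian measurements and noise, the exact $\ell_1$ radius, proportional dimensions above the recovery threshold, and noise that is small compared with the smallest nonzero entry. We prove that $o(N/\log N)$ step sizes cannot improve the asymptotic error, even if they are chosen with knowledge of the signal. The same holds for $o(N)$ step sizes that weight the data in a positive definite, uniformly well-conditioned way, and for any number of short steps. The order $N$ is sharp when the number $M$ of measurements exceeds twice the threshold: $M+1$ step sizes chosen with hindsight then recover the signal exactly. Finally, any limit of the two-step algorithm is worse than the LASSO by a small but fixed factor, unless an initial step size is very small.

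**Keywords:** split feasibility problem; signal recovery problem; CQ algorithm; adaptive step size; conic intrinsic volumes

**MSC:** 47J25; 52A22; 62J07; 65K10

## 1. Introduction

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For a closed convex set $C$, $P_C$ is the metric projection and $N_C(z)$ is the normal cone at $z$. Given $A\in\mathbb R^{M\times N}$ and closed convex sets $C$ and $Q$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for $z\in C$ with $Az\in Q$. The CQ algorithm of Byrne [2] is
$$x_{n+1}=P_C[x_n-\tau\nabla f(x_n)],\qquad f(z)=\tfrac12\|(I-P_Q)Az\|^2 .$$

Yang [3] replaced the sets by half-spaces, and López et al. [4] chose $\tau$ without knowledge of $\|A\|$. Kesornprom et al. [5] inserted a second gradient step before the projection. Ma and Liu [6] introduced an adaptive step size that stays away from zero. In 2024, Suebcharoen et al. [7] combined two such step sizes in an inertial viscosity-type CQ algorithm (IVTCQA) and proved strong convergence for consistent problems.

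The IVTCQA is tested in [7] on the recovery of a sparse signal $x\in\mathbb R^N$, with
$$b=Ax+\varepsilon,\qquad C=\{z:\|z\|_1\le\varsigma\},\qquad Q=\{b\}.\tag{1}$$
It is used there as a solver for the LASSO problem
$$\min\{\tfrac12\|Az-b\|^2:z\in C\}.\tag{2}$$
However, noise can make this SFP inconsistent, and then the number of gradient steps matters. Indeed, $p$ successive steps of sizes $\tau^{(1)},\dots,\tau^{(p)}$ send $z$ to $z-A^TW(Az-b)$, where
$$W=w(AA^T),\qquad w(\lambda)=\frac1\lambda\Big(1-\prod_{l=1}^p(1-\tau^{(l)}\lambda)\Big).\tag{3}$$
We call $W$ the *weight* of the step sizes. A limit of the algorithm is a stationary point of $\langle W(Az-b),Az-b\rangle$ on $C$, and for $p\ge2$ it need not solve (2). The step sizes are therefore tuning parameters of an estimator. Can a second adaptive step size improve on the accuracy of the LASSO? If not, how many are needed?

The low-noise error of (2) for Gaussian $A$ was found by Oymak, Thrampoulidis and Hassibi [8], who built on work of Stojnic; see also Han [9]. Weighted losses have been proposed in [10,11], and asymptotic errors for rotationally invariant designs were obtained in [12]. Miolane and Montanari [13] controlled the LASSO uniformly in one data-dependent penalty parameter. These results concern convex problems whose loss is prescribed in advance. Here the weight depends on the whole trajectory, and hence on the noise and the signal. It may also be indefinite, so that there may be many stationary points.

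In this article we answer both questions for Gaussian data, the exact radius and low noise, as specified in (R1)–(R3) below. Theorem 1 shows that an improvement needs at least of order $N/\log N$ step sizes, and at least of order $N$ if the weight is positive definite with bounded condition number. Theorem 2 estimates the loss caused by a second step size. Theorem 3 shows that $M+1$ step sizes chosen with hindsight suffice.

The main tool, Proposition 2, bounds the probability that *some* weight has *some* stationary point with a given error. Its proof combines two known ideas: averaging over the rotations that preserve the span of a face [14,15], and counting sign patterns of polynomials [17,18], which has been used for parameter tuning in [19]. Section 4 applies the results to the IVTCQA.

## 2. Preliminaries

For a convex cone $\Gamma$, let $\angle\Gamma$ be the fraction of the unit ball of $\operatorname{span}\Gamma$ that lies in $\Gamma$, with $\angle\{0\}=1$. We put $\operatorname{dir}y=y/\|y\|$ and $\operatorname{dir}0=0$. The letter $Z$ denotes a standard normal vector.

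**Definition 1.** Let $K\subseteq\mathbb R^N$ be a polyhedral cone. For a face $F$, let $N_F$ be the normal cone of $K$ on the relative interior $\operatorname{ri}F$. The intrinsic volumes are
$$V_j=\sum_{\dim F=j}\angle F\,\angle N_F .$$
They sum to one, and $J$ denotes a random variable with $\mathbb P(J=j)=V_j$. The statistical dimension of a closed convex cone $\Gamma\subseteq\mathbb R^N$ is $D(\Gamma)=N-\mathbb E\operatorname{dist}(Z,\Gamma)^2$.

The number $D(\Gamma)$ does not depend on the ambient space. Also, $D(K)=\mathbb EJ$ and $D(\Gamma^\circ)=N-D(\Gamma)$.

**Lemma 1** ([15,16]).

(i) For each $\eta>0$ there is $c>0$, depending only on $\eta$, such that $\mathbb P(|J-D(K)|\ge\eta N)\le2\mathrm e^{-cN}$.

(ii) If $K$ is not a subspace, then a uniformly random subspace of codimension $n-1$ meets $K\setminus\{0\}$ with probability at most $2\,\mathbb P(J\ge n)$.

(iii) Fix $\eta>0$ and rotate one of two closed convex cones in $\mathbb R^N$ uniformly at random. As $N\to\infty$, the probability that they share a ray tends to $1$ if their statistical dimensions sum to at least $(1+\eta)N$, and to $0$ if they sum to at most $(1-\eta)N$.

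From now on, $x\ne0$ has support $S$ of size $k$, and $\varsigma=\|x\|_1$. We put $a=\min_{i\in S}|x_i|$ and let
$$K=\Big\{v:\sum_{i\in S}\operatorname{sign}(x_i)v_i+\sum_{i\notin S}|v_i|\le0\Big\}$$
be the tangent cone of $C$ at $x$. Then $C\subseteq x+K$, and the two sets coincide in the open ball of radius $a$ about $x$.

**Lemma 2.** Let $F$ be a proper face of $K$, and let $\Gamma\ne\{0\}$ be $F$ or $N_F$. A uniformly random unit vector of $\operatorname{span}\Gamma$ lies within distance $1/(3N^2)$ of a unit vector of $\Gamma$ with probability at most $\mathrm e\,\angle\Gamma$.

**Proof.** The face is given by a vector $s\in\{0,\pm1\}^N$ that agrees with $\operatorname{sign}x$ on $S$ and has support $S\cup S'$, where $S'\cap S=\emptyset$:
$$F=\{v:\operatorname{supp}v\subseteq S\cup S',\ \langle s,v\rangle=0,\ s_iv_i\ge0\text{ for }i\in S'\},$$
$$N_F=\{r(s+y):r\ge0,\ y|_{S\cup S'}=0,\ \|y\|_\infty\le1\}.$$
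Within its span, $F$ contains the ball of radius $1$ about the vector equal to $s$ on $S'$ and to $-|S'|s/k$ on $S$. This vector has norm at most $N$. Within its span, $N_F$ contains the ball of radius $1/2$ about $s$.

Let $\mathbb B$ be the unit ball of $\operatorname{span}\Gamma$. After scaling, $\Gamma_1=\Gamma\cap\mathbb B$ contains a ball $g+\mathbb B/(3N)$. If $y$ is a unit vector as in the statement, then the segment $[0,y]$ lies in
$$\Gamma_1+\frac{\mathbb B}{3N^2}\subseteq\Big(1+\frac1N\Big)\Gamma_1-\frac gN .$$
The last set has volume at most $\mathrm e\operatorname{vol}\Gamma_1$. $\square$

**Lemma 3.** Let $Y_1,Y_2:\mathbb R^p\to\mathbb R^N$ be polynomial maps of degree at most $2N$, where $p\le N$, and let $0<\eta\le1$. Then $\mathbb R^p$ can be partitioned into at most $(350N^3/\eta)^p$ cells. On each cell, each $Y_i$ vanishes everywhere or nowhere, and $\operatorname{dir}Y_i$ has diameter at most $\eta$.

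**Proof.** By Warren's theorem [17], in the form of [18, Corollary 2.1], $n\ge p$ polynomials of degree at most $n'$ on $\mathbb R^p$ have at most $(8\mathrm enn'/p)^p$ sign patterns in $\{-,0,+\}^n$. Apply this to the coordinates $Y_{i,j}$ and to the polynomials $Y_{i,j}^2-(l\eta/N)^2\|Y_i\|^2$ for integers $1\le l\le N/\eta$. Here $n\le4N^2/\eta$ and $n'=4N$. A sign pattern determines whether $Y_i=0$, and it determines each coordinate of $\operatorname{dir}Y_i$ to within $\eta/N$. $\square$

We also use the following standard facts.

- If $\mathcal E\subseteq\mathbb R^M$ is semialgebraic, then $\overline{\mathcal E}\setminus\mathcal E$ is a null set [20, Proposition 2.8.13].
- If $B$ is an $M\times j$ standard Gaussian matrix with $j\le M$, then its singular values lie in $[\sqrt M-\sqrt j-r,\sqrt M+\sqrt j+r]$ with probability at least $1-2\mathrm e^{-r^2/2}$ [21]. For an independent $Z$, $\|B^+Z\|^2$ is distributed as a quotient $\chi^2_j/\chi^2_{M-j+1}$ of independent variables, where $B^+$ is the pseudoinverse.
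- If $A$ is standard Gaussian and $M/N\to m$, then $\|A\|/\sqrt N\to1+\sqrt m$ [22]. By Gaussian concentration, fixed deviations have exponentially small probability.

## 3. Main Result

Our requirements are as follows. In (R2) and (R3), $N\to\infty$, and $M$, $x$ and $\sigma$ depend on $N$.

**(R1)** $A$ has independent standard normal entries, $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $A$ with $\sigma>0$, and $x\neq0$ is deterministic with $\varsigma=\|x\|_1$.

**(R2)** $M/N\to m$ and $D(K)/N\to d$, where $0<d<m<1$.

**(R3)** $\sigma/a\to0$.

**(R4)** $\nabla h$ is a contraction, and $\chi_n\|x_n-x_{n-1}\|\to0$. The positive numbers $\alpha_n,\beta_n,\gamma_n$ sum to one, with $\alpha_n\to0$ and $\inf\gamma_n>0$. The sequences $\phi_n-1$, $\phi_n^*-1$, $\psi_n$, $\psi_n^*$ are nonnegative and summable.

The inequality $d<m$ says that $M$ exceeds the threshold for noiseless recovery [16]. Requirement (R4) follows from the assumptions of [7]. An event is *exponentially likely* if its probability is at least $1-\mathrm e^{-cN}$ for some $c>0$ and all large $N$. Multiplying $x$ and $\varepsilon$ by a common factor, we take $\sigma=1$ in all proofs.

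---

**Algorithm 1** The IVTCQA of [7] for problem (1), without stopping test

**Initialization:** Choose $x_0,x_1\in\mathbb R^N$, $\tau_1,\nu_1>0$ and $\delta,\mu\in(0,2)$.

**Step 1.** Put $\omega_n=x_n+\chi_n(x_n-x_{n-1})$ and $\zeta_n=\omega_n-\tau_n\nabla f(\omega_n)$.

**Step 2.** Put $\vartheta_n=P_{C_n}[\zeta_n-\nu_n\nabla f(\zeta_n)]$. Here either $C_n=C$, or $C_n=\{z:\|\omega_n\|_1+\langle s_n,z-\omega_n\rangle\le\varsigma\}$ with $s_n\in\partial\|\cdot\|_1(\omega_n)$.

**Step 3.** Put $x_{n+1}=\alpha_n\nabla h(x_n)+\beta_nx_n+\gamma_n\vartheta_n$.

**Step 4.** Reading a fraction with zero denominator as $+\infty$, put
$$\tau_{n+1}=\min\Big\{\frac{2\delta f(\omega_n)}{\|\nabla f(\omega_n)\|^2},\ \phi_n\tau_n+\psi_n\Big\},\qquad \nu_{n+1}=\min\Big\{\frac{2\mu f(\zeta_n)}{\|\nabla f(\zeta_n)\|^2},\ \phi_n^*\nu_n+\psi_n^*\Big\}.$$

---

**Definition 2.** A point $z\in C$ is *$W$-stationary for $C$* if $A^TW(b-Az)\in N_C(z)$. A point $v\in K$ is *$W$-stationary for $K$* if $A^TW(\varepsilon-Av)\in N_K(v)$.

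These notions are unchanged when $W$ is multiplied by a positive number. If $\|z-x\|<a$, then $z$ is stationary for $C$ exactly when $z-x$ is stationary for $K$. By (R3), it therefore suffices to prove lower bounds of order $\sigma$ for $K$.

**Proposition 1.** Assume (R1), (R4) and $M<N$.

(i) The limits $\tau=\lim\tau_n$ and $\nu=\lim\nu_n$ exist, with $\tau\ge\min\{\tau_1,\delta/\|A\|^2\}$ and $\nu\ge\min\{\nu_1,\mu/\|A\|^2\}$.

(ii) If $x_n\to\bar x$, then $\bar x$ is $W$-stationary for $C$, where $W=(\tau+\nu)I-\tau\nu AA^T$.

(iii) Almost surely, if $b\notin AC$, $C_n=C$ for all $n$, and $\tau,\nu<2/\|A\|^2$, then $\{x_n\}$ converges.

**Proof.** (i) This is the argument of [6,7], which does not use consistency. We have $\tau_n\le(\tau_1+\sum\psi_i)\prod\phi_i$. The positive increments of $\tau_n$ are thus summable, so $\tau_n$ converges. The lower bound follows by induction from $\|\nabla f\|^2\le2\|A\|^2f$. The same applies to $\nu_n$.

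(ii) By (R4), both $\omega_n$ and $\vartheta_n$ tend to $\bar x$. Since $\vartheta_n\in C_n$ and $\{s_n\}$ is bounded, $\bar x\in C$. Let $W_n$ be the weight of $\tau_n,\nu_n$. For $z\in C\subseteq C_n$,
$$\langle\omega_n+A^TW_n(b-A\omega_n)-\vartheta_n,\ z-\vartheta_n\rangle\le0 .$$
Now let $n\to\infty$.

(iii) Here $W\succ0$ and $0\preceq A^TWA\prec2I$. Hence $Tz=P_C[z-A^TW(Az-b)]$ is averaged, and its fixed points are the minimizers of $\langle W(Az-b),Az-b\rangle$ on $C$. They share the value $Az$, and so they share $y=W(b-Az)\ne0$. They all lie in the face of $C$ exposed by $A^Ty$. On the direction space of this face, $A$ is not onto, since its image is orthogonal to $y$. Almost surely $A$ has maximal rank on all such spaces, so it is injective on this one. Thus $T$ has a unique fixed point $\bar x$.

The bound $\|x_{n+1}\|\le(1-\gamma_n)\|x_n\|+\|\nabla h(0)\|+\varsigma$ shows that $\{x_n\}$ is bounded. Therefore
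$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nTx_n+o(1).$$
Put $e_n=\|x_n-\bar x\|$ and fix $\eta>0$. Always $e_{n+1}\le e_n+o(1)$. Since $\|Tz-\bar x\|<\|z-\bar x\|$ for $z\ne\bar x$, compactness gives $c>0$ with $e_{n+1}\le e_n-c+o(1)$ whenever $e_n\ge\eta$. Hence $\limsup e_n\le\eta$. $\square$

The proof of (ii) applies without change to $p$ gradient steps with convergent step sizes and the weight (3). We therefore study all stationary points of all such weights.

For $t\in\mathbb R^p$, put
$$W_t=\sum_{l=1}^pt_l\,(AA^T/\|A\|^2)^{l-1}.$$
For $j<M$, let $B$ consist of the first $j$ columns of $A$. Whenever $B^TWB$ is invertible, put $z_j(W)=(B^TWB)^{-1}B^TW\varepsilon$, with $z_0(W)=0$.

**Proposition 2.** Assume (R1) and $p\le M<N$. Let $\mathcal B\subseteq(\mathbb R^p\setminus\{0\})\times\mathbb R$ be open and semialgebraic. Let $\pi_j$ be the probability that $(t,\|z_j(W_t)\|)\in\mathcal B$ for some $t$ at which $z_j(W_t)$ is defined. Then the probability that some $t$ has a $W_t$-stationary point $v$ for $K$ with $(t,\|v\|)\in\mathcal B$ is at most
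$$(7N)^{5p}\Big(\mathbb P(J>M-p)+\sum_{j\le M-p}V_j\pi_j\Big).\tag{4}$$

**Proof.** In Steps 1 and 2, we condition on $AA^T$ and use its eigenvectors as coordinates in $\mathbb R^M$. Then $A=\Lambda^{1/2}V$, where $\Lambda$ is diagonal with distinct positive entries and $V$ consists of $M$ rows of a Haar orthogonal matrix. The noise is standard normal and independent of $V$.

For $t\ne0$, the diagonal matrix $W_t$ has at most $p-1$ zeros on its diagonal. Its support $\mathcal I$ thus has more than $M-p$ elements, and there are at most $N^{p-1}$ possible supports. The subscript $\mathcal I$ selects rows. Let $v$ be $W_t$-stationary for $K$, and put $u=A^TW_t(\varepsilon-Av)$.

*Step 1: the case $u=0$.* Here $A_{\mathcal I}v=\varepsilon_{\mathcal I}\ne0$. So $K\setminus\{0\}$ meets $A_{\mathcal I}^{-1}(\mathbb R\varepsilon_{\mathcal I})$, which is a uniformly random subspace of codimension $|\mathcal I|-1$. By Lemma 1 (ii), this case has probability at most $2N^{p-1}\mathbb P(J>M-p)$.

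*Step 2: removal of degenerate weights.* Let $u\ne0$ and $v\in\operatorname{ri}F$. Put $E=\operatorname{span}F$ and $j=\dim E$. Since $u\perp E$, the map $A_{\mathcal I}|_E$ is not onto. Hence $j<|\mathcal I|\le M$ almost surely.

Let $q(t)$ be the determinant of the compression of $A^TW_tA$ to $E$. If $q(t)\ne0$, there is a unique $z(t)\in E$ such that $u(t)=A^TW_t(\varepsilon-Az(t))$ lies in $E^\perp$. Define the event
$$\mathcal E_F=\{\exists t:\ q(t)\ne0,\ z(t)\in\operatorname{ri}F,\ u(t)\in N_F\setminus\{0\},\ (t,\|z(t)\|)\in\mathcal B\}.$$
We claim that, up to a null set, $\mathcal E_F$ occurs whenever $t$ and $v$ as above exist with $(t,\|v\|)\in\mathcal B$.

The parameters with support exactly $\mathcal I$ form a relatively open subset $\mathcal T$ of a linear space, and $\mathcal T$ is determined by $\Lambda$. Fix one element of $\mathcal T$. The corresponding matrix $A^TWA$ is uniformly rotated and has rank $|\mathcal I|>j$. The determinant of its compression to a $j$-dimensional subspace is an analytic function on the Grassmannian. It is nonzero at a span of suitable eigenvectors, and hence almost everywhere. So, almost surely, the polynomial $q$ is nonzero on a dense subset of $\mathcal T$.

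Choose $t_n\to t$ in $\mathcal T$ with $q(t_n)\ne0$. Define $\varepsilon_n$ by $\varepsilon_n=\varepsilon$ outside $\mathcal I$ and
$$W_{t_n}(\varepsilon_n-Av)=W_t(\varepsilon-Av).$$
Then $\varepsilon_n\to\varepsilon$. For the noise $\varepsilon_n$ we have $z(t_n)=v$ and $u(t_n)=u$. Since $\mathcal B$ is open, $(A,\varepsilon_n)\in\mathcal E_F$ for large $n$. For fixed $A$, the event $\mathcal E_F$ is a semialgebraic set of noise vectors, so its closure differs from it by a null set. This proves the claim.

*Step 3: rotation.* Let $O=O_1\oplus O_2$, where $O_1$ and $O_2$ are independent Haar orthogonal maps of $E$ and $E^\perp$, independent of the data. Replacing $A$ by $AO^T$ preserves the law of the data and every $W_t$. It replaces $z(t)$ by $O_1z(t)$ and $u(t)$ by $O_2u(t)$.

Fix $(A,\varepsilon)$. By Cramer's rule, $q^2z$ and $q^2u$ are polynomial in $t$ of degree at most $2j+1\le2N$. Lemma 3 with $\eta=1/(3N^2)$ gives at most $(1050N^5)^p$ cells. Call $t$ admissible if $q(t)\ne0$, $u(t)\ne0$ and $(t,\|z(t)\|)\in\mathcal B$. In each cell that contains an admissible parameter, select one such parameter $t^*$.

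Suppose that the rotated data lie in $\mathcal E_F$ because of a parameter in the cell of $t^*$. Then $O_2\operatorname{dir}u(t^*)$ is within $\eta$ of a unit vector of $N_F$. If $z(t^*)\ne0$, then also $O_1\operatorname{dir}z(t^*)$ is within $\eta$ of a unit vector of $F$. If $z(t^*)=0$, then $0\in\operatorname{ri}F$, so $F$ is a subspace and $\angle F=1$. In both cases, Lemma 2 bounds the probability over $O$ by $\mathrm e^2\angle F\,\angle N_F$.

By rotational invariance of $A$, an admissible parameter exists with probability at most $\pi_j$. Thus
$$\mathbb P(\mathcal E_F)\le\mathrm e^2(1050N^5)^p\,\angle F\,\angle N_F\,\pi_j .$$
Sum over the faces, use $\pi_j\le1$ for $j>M-p$, and add the bound of Step 1. This gives (4). $\square$

We next estimate $z_j$. Put
$$R=\frac d{m-d},\qquad G=\frac{(m-d)(1-d)}{(1+\sqrt m)^4},\qquad H=\frac{\sqrt m+\sqrt d}{\sqrt m-\sqrt d},\qquad c_1=\frac{(\sqrt m-\sqrt d)^2}2 .$$
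The low-noise squared error of the LASSO is asymptotically $R\sigma^2$ [8].

Write $A=[B,B']$, and let $\Pi$ be the projection onto $(\operatorname{ran}B)^\perp$. As in the Gauss–Markov theorem,
$$z_j(W)=z^\circ+\Delta(W),\qquad z^\circ=B^+\varepsilon,\qquad\Delta(W)=(B^TWB)^{-1}B^TW\Pi\varepsilon .$$
If $|\langle z^\circ,\operatorname{dir}\Delta\rangle|\le\eta$, then completing the square gives
$$\|z^\circ\|^2-\eta^2+(\|\Delta\|-\eta)_+^2\le\|z_j\|^2\le\|z^\circ\|^2+(\|\Delta\|+\eta)^2.\tag{5}$$
We also put $\xi=\|A\|^{-2}B^+B'B'^T\Pi\varepsilon$.

**Lemma 4.** Assume (R1), (R2) and $\sigma=1$, and let $0<\eta<1$. There is $c_2>0$ such that, for large $N$ and $|j-dN|\le c_2N$, each of the following fails with probability at most $\mathrm e^{-c_2N}$.

(i) $B^TB\succeq c_1NI$, $\operatorname{cond}B\le H+\eta$, $\big|\|z^\circ\|^2-R\big|\le\eta$ and $\big|\|\xi\|^2-RG\big|\le\eta$.

(ii) $|\langle z^\circ,\operatorname{dir}\Delta(W)\rangle|\le\eta$, where $W\succ0$ is any one given measurable function of $AA^T$.

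(iii) The inequality in (ii) holds for all $W_t$ at which $\Delta$ is defined, where $p\le c_2N/\log N$.

**Proof.** The first three claims of (i) follow from Section 2 and the concentration of chi-square variables. Given $B$ and $\varepsilon$, the matrices $\Pi B'$ and $B^+B'$ are independent. Put $g=B'^T\Pi\varepsilon$. Then $\|g\|^2$ is distributed as a product of independent variables $\chi^2_{M-j}$ and $\chi^2_{N-j}$, and $\|B^+B'g\|/\|g\|$ has the law of $\|z^\circ\|$. Together with the limit of $\|A\|$, this proves the last claim of (i).

Given $A$ and $\Pi\varepsilon$, all the vectors $\Delta(W)$ are fixed, while $z^\circ\sim\mathcal N(0,(B^TB)^{-1})$. If $B^TB\succeq c_1NI$, then the inner product of $z^\circ$ with a fixed unit vector exceeds $\eta/2$ in absolute value with probability at most $2\mathrm e^{-c_1\eta^2N/8}$. This proves (ii).

The map $t\mapsto\det(B^TW_tB)^2\Delta(W_t)$ is polynomial of degree at most $2N$. By Lemma 3, all nonzero directions $\operatorname{dir}\Delta(W_t)$ lie within $\eta/(2\sqrt{R+1})$ of $\mathrm e^{O(p\log N)}$ fixed unit vectors. A union bound and $\|z^\circ\|^2\le R+1$ give (iii) for small $c_2$. $\square$

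We can now prove the lower bound on the number of step sizes.

**Theorem 1.** Assume (R1)–(R3), and fix $\eta>0$ and $L\ge1$. There is $c>0$ for which the following is exponentially likely. Every $W$-stationary point $\bar x$ for $C$ satisfies
$$\|\bar x-x\|^2\ge(R-\eta)\sigma^2,$$
simultaneously for all weights $W$ of $p$ step sizes in any of these cases:

(i) $p\le cN/\log N$, the step sizes are arbitrary real numbers, and $W\ne0$;

(ii) $p\le cN$, and $W$ is positive definite with condition number at most $L$;

(iii) $p$ is arbitrary, and all step sizes lie in $(0,\|A\|^{-2}]$.

In particular, the step sizes may depend on $A$, $\varepsilon$ and $x$ in any way.

**Proof.** It suffices to work with $K$, and we may assume $\eta<R$.

**Case (i).** Apply Proposition 2 with $\mathcal B=\{(t,r):t\ne0,\ r^2<R-\eta\}$. By (5) and Lemma 4, used with a smaller tolerance, $\pi_j\le2\mathrm e^{-c_2N}$ whenever $|j-dN|\le c_2N$. Decreasing $c_2$, we may assume that this window lies below $M-p$. By Lemma 1 (i), the bracket in (4) is at most $\mathrm e^{-c_3N}$ for some $c_3>0$. For $p\le cN/\log N$ and $N\ge7$, the prefactor is at most $\mathrm e^{10cN}$. A small $c$ proves (i).

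**Cases (ii) and (iii).** Let $\lambda_1<\dots<\lambda_M$ be the eigenvalues of $AA^T$. In case (ii), the sequence $w(\lambda_i)$ splits into at most $cN$ monotone runs, since $\deg w<p$.

In case (iii),
$$w(\lambda)=\sum_l\tau^{(l)}\prod_{l'<l}(1-\tau^{(l')}\lambda)$$
is positive and nonincreasing on $[0,\lambda_M]$, and $\lambda w(\lambda)$ is nondecreasing there. So there is one monotone run, and $\operatorname{cond}W\le\lambda_M/\lambda_1$. It is exponentially likely that this ratio is below a constant depending on $m$.

After enlarging $L$ and scaling $W$, it thus suffices to treat all sequences $w(\lambda_i)\in[1,L]$ with at most $cN$ monotone runs.

Fix $\rho\in(0,1)$, to be chosen below. Round each $w(\lambda_i)$ up to a multiple of $\rho^2$, and call the resulting matrix $W'$. Then $W\preceq W'\preceq(1+\rho^2)W$. Put $\Phi_W(v)=\langle W(Av-\varepsilon),Av-\varepsilon\rangle$, and let $v_\rho$ minimize $\Phi_{W'}(v)+\rho N\|v\|^2$ on $K$.

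A $W$-stationary point $v$ minimizes $\Phi_W$ on $K$. On the exponentially likely event $\|\varepsilon\|^2\le N$, we have $\Phi_W(v)\le\Phi_W(0)\le LN$. Therefore
$$\Phi_{W'}(v)\le\Phi_W(v)+\rho^2LN\le\Phi_{W'}(v_\rho)+\rho^2LN,$$
and the minimality of $v_\rho$ gives
$$\|v_\rho\|^2\le\|v\|^2+L\rho.\tag{6}$$

Now fix one rounded sequence, so that $W'\succeq I$ is a given function of $AA^T$. If $v_\rho\in\operatorname{ri}F$, then $v_\rho$ is the minimizer on $\operatorname{span}F$, and the negative gradient there lies in $N_F$. For $F\ne K$, this gradient is almost surely nonzero, because the unconstrained minimizer is nonzero and has a rotation-invariant law. The rotation in Step 3 of Proposition 2, applied to this single pair of vectors, gives
$$\mathbb P(\|v_\rho\|\le r)\le\sum_jV_j\,\mathbb P(\|z_{j,\rho}\|\le r),$$
where $z_{j,\rho}$ is the minimizer on the span of the first $j$ coordinates.

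For $j<M$ we have $z_{j,\rho}=(B^TW'B+\rho NI)^{-1}B^TW'B\,z_j(W')$. Hence $\|z_{j,\rho}\|\ge\|z_j(W')\|/(1+\rho/c_1)$ when $B^TB\succeq c_1NI$. By (5), Lemma 4 (i), (ii) and Lemma 1 (i), we can fix $\rho$ and $c_4>0$ such that
$$\mathbb P(\|v_\rho\|^2\le R-\eta+L\rho)\le\mathrm e^{-c_4N}$$
for every rounded sequence.

The rounded entries take at most $n_0=\lceil L/\rho^2\rceil+1$ values. A rounded sequence thus consists of at most $n_0cN$ constant blocks. Counting the endpoints and values of the blocks, for small $c$ there are at most $(\mathrm e/c)^{n_0cN}\le\mathrm e^{c_4N/2}$ such sequences. A union bound and (6) complete the proof. $\square$

For two positive step sizes $\tau,\nu$, the weight is a positive multiple of
$$W^\theta=I-\theta\,\frac{AA^T}{\|A\|^2},\qquad\theta=\frac{\tau\nu}{\tau+\nu}\|A\|^2.\tag{7}$$
The value $\theta=0$ corresponds to the LASSO. Put
$$\ell_-(\theta)=\frac{|\theta|}{1+H|\theta|},\qquad\ell_+(\theta)=|\theta|+\frac{H\theta^2}{1-|\theta|}.$$

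**Theorem 2.** Assume (R1)–(R3), and fix $\eta>0$ and $\bar\theta\in(0,1)$. It is exponentially likely that, for all real $\theta$, every $W^\theta$-stationary point $\bar x$ for $C$ satisfies
$$\|\bar x-x\|^2/\sigma^2\ge R\big(1+G\ell_-(\theta)^2\big)-\eta,$$
and, if $|\theta|<\bar\theta$, also
$$\|\bar x-x\|^2/\sigma^2\le R\big(1+G\ell_+(\theta)^2\big)+\eta .$$

Thus the relative excess error is $G\theta^2+O(|\theta|^3)$ for small $\theta$, in the limit $N\to\infty$.

**Proof.** Multiply $B^TW^\theta B\Delta=B^TW^\theta\Pi\varepsilon$ by $(B^TB)^{-1}$ and use $B^T\Pi=0$. This gives
$$(I-\theta T)\Delta=-\theta\xi,\qquad T=\|A\|^{-2}B^+AA^TB .$$
Write $B=UB_0$, where $U$ has orthonormal columns and $B_0$ is square. Then $T=B_0^{-1}T_0B_0$ with $T_0=U^TAA^TU/\|A\|^2$ and $0\preceq T_0\preceq I$. Hence $\|T\|\le\operatorname{cond}B$, and for $|\theta|<1$,
$$\|(I-\theta T)^{-1}-I\|\le\frac{|\theta|}{1-|\theta|}\operatorname{cond}B .$$
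It follows that
$$\frac{|\theta|\,\|\xi\|}{1+|\theta|\operatorname{cond}B}\le\|\Delta\|\le|\theta|\,\|\xi\|\Big(1+\frac{|\theta|}{1-|\theta|}\operatorname{cond}B\Big),$$
where the upper bound requires $|\theta|<1$.

By (5) and Lemma 4, used with a smaller tolerance, both asserted inequalities hold for $\|z_j(W^\theta)\|^2$, uniformly in $\theta$. The exceptional probability is at most $2\mathrm e^{-c_2N}$ when $|j-dN|\le c_2N$.

Now apply Proposition 2 with $p=2$. Let $\mathcal B$ consist of the pairs $(t,r)$ with $t_1>0$ for which $\theta=-t_2/t_1$ and $r^2$ violate one of the two inequalities. This set is open and semialgebraic. As in Theorem 1 (i), it is exponentially likely that both inequalities hold for all stationary points for $K$.

The lower bound passes to $C$ because $\ell_-$ is bounded. For the upper bound, $W^\theta\succ0$, so stationary points are minimizers. A minimizer on $x+K$ exists because $AK$ is closed. By the bound just proved and (R3), it lies within distance $a$ of $x$, and hence in $C$. Every minimizer on $C$ is therefore a minimizer on $x+K$. $\square$

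The last theorem shows that the restrictions on $p$ in Theorem 1 (i) and (ii) cannot be removed.

**Theorem 3.** Assume (R1) and (R2).

(i) With probability tending to one, there are $M+1$ positive step sizes whose weight $W$ is nonzero and makes $x$ a $W$-stationary point for $C$.

(ii) If $d<m/2$, there is $L=L(m,d)$ with the following property. With probability tending to one, these step sizes can be chosen so that $W\succ0$, $\operatorname{cond}W\le L$, and the iteration $z_{n+1}=P_C[z_n-A^TW(Az_n-b)]$ converges to $x$ from every starting point.

**Proof.** We use the coordinates in which $A=\Lambda^{1/2}V$.

First, every matrix $\operatorname{diag}(w_i)$ is the weight of $M+1$ positive step sizes. Consider the map
$$\Psi(\tau^{(1)},\dots,\tau^{(M)})=\Big(\prod_{l\le M}(1-\tau^{(l)}\lambda_i)\Big)_{i\le M}.$$
At $\tau^{(l)}=1/\lambda_l$ it vanishes, and its Jacobian is diagonal and invertible. By the inverse function theorem, for large $\tau^{(M+1)}$ the equations
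$$\Psi_i=\frac{1-\lambda_iw_i}{1-\tau^{(M+1)}\lambda_i},\qquad i\le M,$$
have a positive solution. These equations are (3).

(i) Since $M+D(K^\circ)=(1+m-d+o(1))N$, Lemma 1 (iii) gives $y\ne0$ with $A^Ty\in K^\circ=N_C(x)$, with probability tending to one. Take $w_i=y_i/\varepsilon_i$.

(ii) Put $g_i=(\lambda_i/N)^{1/2}\varepsilon_i$ and
$$\Gamma=\{r(w_ig_i)_{i\le M}:\ r\ge0,\ L^{-1/2}\le w_i\le L^{1/2}\}.$$
With probability tending to one, all $(\lambda_i/N)^{1/2}$ lie in $[1/b_0,b_0]$ for a constant $b_0=b_0(m)$. Bounding the distance to $\Gamma$ by the distance to the box with $r=1$ gives
$$D(\Gamma)\ge M-\sum_i\varphi_L(\varepsilon_i),\qquad\varphi_L(s)=\mathbb E\Big[\Big((Z_1)_-+\frac{b_0|s|}{\sqrt L}\Big)^2+\Big(Z_1-\frac{\sqrt L\,|s|}{b_0}\Big)_+^2\Big].$$
By dominated convergence, $\mathbb E\varphi_L(\varepsilon_1)\to1/2$ as $L\to\infty$. Since $d<m/2$, the law of large numbers gives $L$ and $\eta>0$ such that $D(\Gamma)\ge(d+\eta)N$ with probability tending to one.

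Given $\Lambda$ and $\varepsilon$, the cone $V^T\Gamma$ is a uniformly rotated copy of $\Gamma$. By Lemma 1 (iii), it shares a ray with $K^\circ$ with probability tending to one. This yields a diagonal $W\succ0$ with $\operatorname{cond}W\le L$ and $A^TW\varepsilon\in N_C(x)$. Scale it so that $A^TWA\preceq I$.

The iteration is then the projected gradient method for a convex function that $x$ minimizes on $C$. Every minimizer $z$ satisfies $Az=Ax$. By Lemma 1 (iii), $K\cap\ker A=\{0\}$ with probability tending to one. So $x$ is the only minimizer, and the iteration converges to it. $\square$

The step sizes in Theorem 3 depend on the unknown signal. They mark the limit of Theorem 1 and do not provide a recovery method.

## 4. Exemplifications

We now return to the two adaptive step sizes of [7].

**Corollary 1.** Assume (R1)–(R3), and fix $\eta>0$. It is exponentially likely that the SFP (1) is inconsistent and that the following holds for all starting points and all parameters satisfying (R4). Let $x^{\mathrm L}$ solve (2). If $\tau_1\ge\delta/\|A\|^2$, $\nu_1\ge\mu/\|A\|^2$ and Algorithm 1 converges to $\bar x$, then
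$$\frac{\|\bar x-x\|^2}{\|x^{\mathrm L}-x\|^2}\ge1+G\,\ell_-\Big(\frac{\delta\mu}{\delta+\mu}\Big)^2-\eta .$$

**Proof.** If $b\in AC$, then $\varepsilon\in AK$. As in Step 1 of Proposition 2, this has probability at most $2\,\mathbb P(J\ge M)$, which is exponentially small.

By Proposition 1, $\bar x$ is $W^\theta$-stationary with $\theta\ge\delta\mu/(\delta+\mu)$ in (7). The function $\ell_-$ is bounded and increasing on $[0,\infty)$. Apply Theorem 2, with a smaller tolerance, at this $\theta$ and at $0$. $\square$

For exact projections, Proposition 1 (iii) supplies convergence, for example when $(\tau_1+\sum\psi_n)\prod\phi_n$ and $(\nu_1+\sum\psi_n^*)\prod\phi_n^*$ are below $2/\|A\|^2$. For half-spaces we do not claim convergence on inconsistent data, and the corollary describes the limit when it exists.

The experiments in [7] use $M/N=1/2$, $k/N=1/16$ and $\delta=\mu=0.3$. For these ratios, the formula of [16] gives
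$$d=\inf_{s\ge0}\Big\{\tfrac1{16}(1+s^2)+\tfrac{15}{16}\,\mathbb E(|Z_1|-s)_+^2\Big\}\approx0.239 .$$
Thus $d<m/2$, so Theorem 3 (ii) applies. Also, $R\approx0.91$, $G\approx0.023$ and $H\approx5.5$.

If both limiting step sizes equal $0.3/\|A\|^2$, then $\theta=0.15$, and Theorem 2 places the relative excess error between about $0.016\%$ and $0.2\%$. In that case the second step size costs little, although it does cost something. The experiments themselves use $\varsigma=k$, a fixed signal-to-noise ratio and a stopping tolerance. They are not covered literally by (R1) and (R3), and our results do not concern their iteration counts.

## 5. Conclusions

On noisy data, the step sizes used between two projections determine which estimator a CQ algorithm computes. Under (R1)–(R3), no rule for choosing $o(N/\log N)$ of them can improve on the asymptotic error of the LASSO. For positive definite weights with a sufficiently large fixed bound on the condition number, and $d<m/2$, the number needed with hindsight is of exact order $N$. A second adaptive step size increases the error by an amount that is quadratic in $\theta$ for small $\theta$.

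We have not determined whether the logarithm is necessary for arbitrary weights. A misspecified radius and a fixed signal-to-noise ratio also lie outside our results.
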